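# IRREGULAR SAMPLING WITH DERIVATIVES IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\Omega\subset R^n$ be a symmetric convex body with polar body $\Omega^\circ$. We show that a function with spectrum in $\Omega$ can be stably reconstructed from its derivatives of order less than $m$ on any sampling set $X$ with $X+m\Omega^\circ=R^n$. The radius $m$ is asymptotically optimal for every $\Omega$: when $m$ and $n$ are both large, uniqueness can fail at radius $(1+\varepsilon)m$, although the critical radius on the line is $\pi m/2$. For each $m$ we also identify the critical radius for a sampling inequality in the supremum norm with a constant independent of $n$ and $\Omega$. For samples of a function and its gradient it is $\sqrt3\,\pi/2$. For radii up to $(1-\varepsilon)m$ and $m\ge C(\varepsilon)n$ we give an explicit iteration that at least halves the $L^2$-error in each step.

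A sensor that records derivatives of a signal along with its value delivers more information, so fewer sensors should be needed. We ask how large the holes in an irregular set $X\subset R^n$ may be if the data $D^\alpha f(x_i)$, $|\alpha|<m$, $x_i\in X$, are to determine a band-limited function $f$. When the spectrum is a symmetric convex body $\Omega$, holes are naturally measured by the polar body. We call $X$ *$\rho$-dense* if $X+\rho\Omega^\circ=R^n$. For $\Omega=[-\omega,\omega]$ this means that the gaps are at most $2\rho/\omega$.

Without derivatives the answer is Beurling's theorem [4], in the form given by Olevskii and Ulanovskii [14]. If $\rho<\pi/2$, then $\|f\|_\infty\le(\cos\rho)^{-1}\sup_X|f|$. The number $\pi/2$ is optimal in every dimension and for every $\Omega$. Weighted $L^2$-versions can be found in [1].

Gröchenig [9] gave an iterative algorithm for irregular sampling with derivatives on the line, and another for sampling without derivatives in $R^n$. He pointed to the radius $\pi m/2$ of regular sampling as the benchmark for the first problem. His condition was relaxed in [15, 2, 3], and for separated sets on the line the sufficiency of $\rho<\pi m/2$ follows from the density theorem with multiplicities [11].

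In higher dimensions necessary density conditions were obtained in [10]. The closest sufficient condition is due to Adcock, Gataric, and Hansen [2]. For the Euclidean ball their admissible radius is asymptotic to $m/e$ in each fixed dimension, and to about $0.2785\,m$ uniformly in the dimension. For gradients it is $0.8141$, which is less than Beurling's radius for the values alone. They pose it as an open problem to find a sharp theorem of Beurling's type for sampling with derivatives [2, Remark 3.5]. Thus there are two questions:

1. *Which radius guarantees reconstruction in every dimension? Is it $\pi m/2$, as the cases $m=1$ and $n=1$ suggest?*

2. *Can an explicit iteration work up to this radius?*

The radius turns out to be asymptotically $m$.

In §2 we prove a sampling theorem for all $m$, $n$, and $\Omega$ under the condition $\rho<\rho_m$. Here $\rho_m$ solves an extremal problem in one variable, and

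$$\rho_1=\frac\pi2,\qquad \rho_2=\frac{\sqrt3\,\pi}{2}=2.72\ldots,\qquad m<\rho_m\le m+O(m^{1/3}).$$

As in Beurling's theorem, the constant in the supremum norm does not depend on $n$ or $\Omega$. For no $\rho>\rho_m$ is there such a constant (Theorem 1).

Section 3 contains an iteration with an explicit rate in $L^2$. It converges for $\rho\le(1-\varepsilon)m$ once $m\ge C(\varepsilon)n$ (Theorem 2).

In §4 we show that, for large $m$ and $n$ and for every $\Omega$, there are $(1+\varepsilon)m$-dense sets on which the data do not determine $f$ (Theorem 3). Hence for $n\to\infty$ and $m/n\to\infty$ no method has an asymptotically larger range than this iteration. The radius $\pi m/2$ already fails for the disc and $m=3$. We do not determine the exact radius of uniqueness for given $m,n\ge2$.

From [14] we take the idea of joining a maximum point of $|f|$ to a sampling point by a line, and from [9] the scheme of local approximation, projection, and Neumann series. The counterexamples combine a dimension count with Rogers' economical coverings [16]. The main new observation is that these two bounds meet for the Euclidean ball. Dvoretzky's theorem then carries the conclusion to all symmetric convex spectra.

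## 1. PRELIMINARIES

Throughout, $\Omega=-\Omega\subset R^n$ is compact and convex with nonempty interior, and $m\ge1$ is an integer. We write $\mathbb B_n$ for the Euclidean unit ball and $|S|$ for volume. Set

$$\|z\|_*=\max_{\xi\in\Omega}|\xi\cdot z|,\qquad z\in C^n.$$

The unit ball of this norm is $\Omega^\circ$ in $R^n$. Its unit ball in $C^n$ is denoted by $U$.

The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and $\|f\|$ is the $L^2$-norm. For $p=2,\infty$ let $B^p(\Omega)$ be the space of $f\in L^p(R^n)$ with $\operatorname{supp}\widehat f\subseteq\Omega$. Let $P$ be the orthogonal projection onto $B^2(\Omega)$. By the Paley–Wiener theorem, $B^\infty(\Omega)$ consists of the entire functions with $|f(x+iy)|\le Ce^{\|y\|_*}$, and one can take $C=\|f\|_\infty$ (see [14, Theorem A]).

The size of the data at a point is measured by

$$[f](x)=[f]_\Omega(x)=\max_{0\le j<m}\ \max_{u\in\Omega^\circ}|\partial_u^jf(x)|,\qquad \partial_u=u\cdot\nabla .$$

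This is a norm on the vector $(D^\alpha f(x))_{|\alpha|<m}$.

A sampling set $X=(x_i)$ is countable, and its points need not be separated. If $X$ is $\rho$-dense, we fix measurable functions $\psi_i\ge0$ that vanish outside $x_i+\rho\Omega^\circ$ and satisfy $\sum_i\psi_i=1$. The weights are $w_i=\int\psi_i$.

If an arbitrary set $Z$ is $r$-dense and $r<\rho$, then $Z$ contains a separated $\rho$-dense set. Indeed, take a maximal subset whose points have mutual $\|\cdot\|_*$-distances at least $\rho-r$. We call this *thinning*.

Let $\mathcal E$ be the set of entire functions of one variable with $|g(z)|\le e^{|\operatorname{Im}z|}$, that is, the unit ball of $B^\infty([-1,1])$. It is compact under locally uniform convergence, and it is invariant under differentiation by Bernstein's inequality. Let $\mathcal E_m$ consist of those $g\in\mathcal E$ that vanish at $0$ to order at least $m$.

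The Bessel function

$$J_k(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\sin\theta-ik\theta}\,d\theta \tag{1}$$

belongs to $\mathcal E$ and has a zero of order $k$ at $0$. With the Chebyshev polynomials $T_k$, and with $\epsilon_0=1$ and $\epsilon_k=2$ for $k\ge1$, the Jacobi–Anger expansion is

$$e^{ist}=\sum_{k=0}^\infty\epsilon_k\,i^kJ_k(t)T_k(s),\qquad s,t\in C. \tag{2}$$

Finally, for $0<s<1$ define

$$c(s)=\tau-\tanh\tau,\qquad\text{where }\tau>0,\ \cosh\tau=1/s. \tag{3}$$

This function is decreasing. Since $\tanh\tau=\sqrt{1-s^2}$, the series for $\operatorname{artanh}$ gives $c(s)\ge\frac13(1-s^2)^{3/2}$.

**Lemma 1** (Schwarz lemma). *If $g\in\mathcal E_m$, then $|g(t)|\le e^{-m\,c(|t|/m)}$ for real $t$ with $0<|t|<m$. Moreover, $|g(\pm m)|<1$.*

For $g=J_m$ the first assertion is Kapteyn's inequality [17].

*Proof.* By symmetry it suffices to consider positive arguments. For $|w|<1$ put

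$$z=\frac{2mw}{1+w^2},\qquad v=m\,\frac{1-w^2}{1+w^2}.$$

Then

$$|\operatorname{Im}z|=\frac{2m|\operatorname{Im}w|(1-|w|^2)}{|1+w^2|^2}\le\frac{m(1-|w|^4)}{|1+w^2|^2}=\operatorname{Re}v .$$

Thus $g(z)e^{-v}$ is bounded by $1$ in the unit disc and has a zero of order at least $m$ at $w=0$. By Schwarz's lemma $H(w)=w^{-m}g(z)e^{-v}$ is also bounded by $1$. For $w=e^{-\tau}$ we obtain

$$|g(m/\cosh\tau)|=|H(e^{-\tau})|\,e^{-m(\tau-\tanh\tau)}, \tag{4}$$

which proves the first assertion.

Suppose that $|g(m)|=1$. Then (4) gives $1-|H(e^{-\tau})|=O(\tau^2)$ as $\tau\to0$. For a nonconstant $H$ the Schwarz–Pick lemma bounds $(1-|H(w)|)/(1-|w|)$ away from zero. Hence $H$ is a constant of modulus $1$. Letting $w\to e^{i\theta}$, $|\theta|<\pi/2$, we find that $|g|=1$ on $[m,\infty)$. As $|g|^2$ is real analytic on $R$, this contradicts $g(0)=0$. □

We can now define

$$\rho_m=\min\{t>0:\ |g(t)|=1\text{ for some }g\in\mathcal E_m\}. \tag{5}$$

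The set is nonempty because $\sin^m(t/m)\in\mathcal E_m$. The minimum exists by compactness and Lemma 1.

**Lemma 2** (The constants $\rho_m$). (a) $m<\rho_m\le m+O(m^{1/3})$.

(b) $\rho_1=\pi/2$ *and* $\rho_2=\sqrt3\,\pi/2$.

*Proof.* (a) The lower bound is Lemma 1. The function $|J_m|$ attains its maximum over $R$ at the first positive zero of $J_m'$, and this zero is $m+O(m^{1/3})$ [17, Chapter XV]. Take $g=J_m/\|J_m\|_\infty$ in (5).

(b) The value of $\rho_1$ is classical; see [14, Lemma 4.1]. The value of $\rho_2$ goes back to an inequality of Hörmander [12], and we include a proof. Set

$$\varphi(z)=-\cos\sqrt{z^2+\pi^2/4},\qquad S(z)=\frac{\sin\sqrt{z^2+\pi^2/4}}{\sqrt{z^2+\pi^2/4}}.$$

Then $\varphi\in\mathcal E_2$. The zeros of $S$ are $t_k=\operatorname{sgn}(k)\,\pi\sqrt{k^2-1/4}$, $k\ne0$, and

$$S'(t_k)=\frac{(-1)^kt_k}{k^2\pi^2},\qquad \varphi(t_k)=(-1)^{k+1}.$$

On the circles $|z|=(l+\frac12)\pi$, with $l$ a large integer, $|zS(z)|\ge\mathrm{const}\cdot e^{|\operatorname{Im}z|}$. So for $g\in\mathcal E_2$ the function $g(z)/(z^2S(z))$ is $O(1/|z|)$ on these circles, and it is regular at $0$. The residue theorem yields

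$$g(t)=t^2S(t)\sum_{k\ne0}(-1)^{k+1}g(t_k)\,\frac{k^2\pi^2}{t_k^3(t_k-t)} .$$

For $0<t<t_1$, both $S(t)$ and all the fractions are positive. Comparison with the same formula for $\varphi$ gives $|g(t)|\le\varphi(t)<1$. Since $\varphi(t_1)=1$, we have $\rho_2=t_1=\sqrt3\,\pi/2$. □

**Lemma 3** (Stability in one variable). *If $0<\rho<\rho_m$, there are $q<1$ and $M>0$, depending only on $m$ and $\rho$, such that*

$$|g(t)|\le q+M\max_{0\le j<m}|g^{(j)}(0)|\qquad\text{for } g\in\mathcal E,\ -\rho\le t\le\rho. \tag{6}$$

*If $\rho<m$, one can take $q=e^{-m\,c(\rho/m)}$ and $M=2\cdot3^m$.*

*Proof.* Suppose that (6) fails with $q=1-1/l$ and $M=l$ for every integer $l\ge1$. A subsequence of the counterexamples converges to some $g\in\mathcal E_m$ with $|g(t)|=1$ at a point $|t|\le\rho$. This contradicts (5).

Now let $\rho<m$, and denote the maximum in (6) by $\beta$. Define

$$h(t)=\sum_{k<m}\epsilon_ki^ka_kJ_k(t),\qquad a_k=\Big(T_k\big(-i\tfrac{d}{dt}\big)g\Big)(0).$$

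If $g(t)=e^{ist}$, then $g-h$ vanishes to order $m$ at $0$ by (2). The function $h$ depends linearly on $(g^{(j)}(0))_{j<m}$, and the vectors $((is)^j)_{j<m}$ span $C^m$. Hence $g-h$ vanishes to order $m$ for every $g$.

By the three-term recurrence, the absolute values of the coefficients of $T_k$ add up to at most $3^k$. So $\sum_{k<m}\epsilon_k|a_k|\le3^m\beta$. Thus $|h|\le3^m\beta$ on $R$, and $(g-h)/(1+3^m\beta)\in\mathcal E_m$. Lemma 1 gives

$$|g(t)|\le q(1+3^m\beta)+3^m\beta\le q+2\cdot3^m\beta.\qquad\square$$

We write $C(m,\rho)=M/(1-q)$.

**Lemma 4** (Maximal inequality). *Let $r$ be an entire function of one variable, let $E\subseteq\sigma U$ be compact, and let $\eta>0$. For $f\in B^2(\Omega)$ put*

$$G(x,u)=(2\pi)^{-n}\int_\Omega r(\xi\cdot u)\widehat f(\xi)e^{ix\cdot\xi}\,d\xi .$$

*Then*

$$\Big\|\sup_{u\in E}|G(\cdot,u)|\Big\|\le\Big(1+\frac\sigma\eta\Big)^n\sup_{\xi\in\Omega,\ w\in E+\eta U}|r(\xi\cdot w)|\ \|f\|. \tag{7}$$

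*Proof.* The function $G(x,\cdot)$ is entire, and $U$ is invariant under multiplication by $e^{i\theta}$. Apply the mean value inequality on the circles $u+e^{i\theta}w$ and average over $w\in\eta U$. For $u\in E$ this gives

$$|G(x,u)|^2\le\frac1{|\eta U|}\int_{u+\eta U}|G(x,w)|^2dw\le\frac1{|\eta U|}\int_{E+\eta U}|G(x,w)|^2dw .$$

Take the supremum over $u$, integrate over $x$, and use Plancherel's theorem for each $w$. Since $|E+\eta U|\le(1+\sigma/\eta)^{2n}|\eta U|$, we obtain (7). □

Set $f^*_\sigma(x)=\sup_{w\in\sigma U}|f(x+w)|$. We shall use the two estimates

$$\|f^*_\sigma\|\le2^ne^{2\sigma}\|f\|,\qquad [f](x)\le f_m^*(x). \tag{8}$$

The first is (7) with $r(t)=e^{it}$ and $\eta=\sigma$. The second is Cauchy's estimate for $\zeta\mapsto f(x+\zeta u)$ on the circle $|\zeta|=m$, because $j!\le m^j$ for $j<m$.

## 2. A BEURLING THEOREM WITH DERIVATIVES

In this section $m$ and $n$ are arbitrary.

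**Theorem 1.** (a) *Uniform stability: If $\rho<\rho_m$, in particular if $\rho\le m$, then for every $\rho$-dense set $X$*

$$\|f\|_\infty\le C(m,\rho)\,\sup_i\,[f](x_i)\qquad\text{for all }f\in B^\infty(\Omega). \tag{9}$$

*The constant is independent of $n$, $\Omega$, and $X$.*

(b) *Stability in $L^2$: Under the same hypothesis choose $\eta>0$ with $\rho'=(1+\eta)(\rho+\eta)<\rho_m$. Then*

$$C_1\|f\|^2\le\sum_iw_i\,[f](x_i)^2\le C_2\|f\|^2\qquad\text{for all }f\in B^2(\Omega), \tag{10}$$

*where*

$$C_1=\Big(\frac{\eta^2}{8\pi}\Big)^n\frac{|\Omega|\,|\Omega^\circ|}{e^{4m}\,C(m,\rho')^2},\qquad C_2=4^ne^{4(m+\rho)}.$$

(c) *Sharpness: If $\rho>\rho_m$, there is $\kappa\in(0,1)$ with the following property. For every $n$ and $\Omega=[-1,1]^n$ there are a separated $\rho$-dense set $X$ and $f\in B^\infty(\Omega)$ with*

$$\|f\|_\infty=1,\qquad\sup_i\,[f](x_i)\le\kappa^{n-m}.$$

*Thus (9) cannot hold with a constant independent of $n$.*

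*Proof.* (a) Let $x=x_i+\rho u$ with $u\in\Omega^\circ$. For $f\ne0$ the function $g(t)=f(x_i+tu)/\|f\|_\infty$ belongs to $\mathcal E$. By Lemma 3,

$$|f(x)|\le q\|f\|_\infty+M\,[f](x_i)\qquad\text{whenever }x-x_i\in\rho\Omega^\circ. \tag{11}$$

Taking the supremum over $x$ gives (9).

(b) If $\psi_i(x)>0$, then $[f](x_i)\le f_m^*(x_i)\le f^*_{m+\rho}(x)$. Hence, by (8),

$$\sum_iw_i[f](x_i)^2=\int\sum_i\psi_i(x)[f](x_i)^2dx\le\|f^*_{m+\rho}\|^2\le C_2\|f\|^2 .$$

For the lower bound we localize $f$, as in [14, Theorem 2.1]. Let

$$h(x)=\frac1{|\eta\Omega|}\int_{\eta\Omega}e^{ix\cdot\xi}d\xi,\qquad H=[h]_{\eta\Omega}.$$

Then $h(0)=1$, and (8) for the body $\eta\Omega$ gives

$$\|H\|^2\le4^ne^{4m}\|h\|^2=\frac{(8\pi)^ne^{4m}}{\eta^n|\Omega|}. \tag{12}$$

Fix $y\in R^n$ and set $F(x)=f(x)h(x-y)$. This function has spectrum in $(1+\eta)\Omega$. For $u\in\Omega^\circ$ and $j<m$, Leibniz's rule yields

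$$|\partial_u^jF(x)|\le\sum_{l=0}^j\binom jl[f](x)\,\eta^lH(x-y)=(1+\eta)^j[f](x)H(x-y).$$

In other words, $[F]_{(1+\eta)\Omega}(x)\le[f](x)H(x-y)$.

Since $F$ vanishes at infinity, $|F|$ attains its maximum at a point $y_0$. If $z\in y_0+\eta\Omega^\circ$ and $\psi_i(z)>0$, then

$$y_0-x_i\in(\rho+\eta)\Omega^\circ=\rho'\,((1+\eta)\Omega)^\circ .$$

For all such $z$ and $i$, inequality (11), applied to $F$ at $y_0$, gives

$$|f(y)|\le\|F\|_\infty\le C(m,\rho')\,[f](x_i)\,H(x_i-y).$$

Square this inequality, multiply by $\psi_i(z)$, sum over $i$, and integrate over $z\in y_0+\eta\Omega^\circ$. The result is

$$\eta^n|\Omega^\circ|\,|f(y)|^2\le C(m,\rho')^2\sum_iw_i[f](x_i)^2H(x_i-y)^2 .$$

Integration over $y$ and (12) complete the proof of (10).

(c) Take $g\in\mathcal E_m$ with $|g(\rho_m)|=1$. Choose $\lambda\in(0,1)$ and $r$ so that $t_0=\rho_m/\lambda<r<\rho$, and set

$$\varphi(t)=g(\lambda t)\,\frac{\sin((1-\lambda)(t-t_0))}{(1-\lambda)(t-t_0)} .$$

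Then $\varphi\in\mathcal E_m$, $|\varphi(t_0)|=1$, and $\kappa=\sup_{|t|\ge r}|\varphi(t)|<1$. The function $f(y)=\varphi(y_1)\cdots\varphi(y_n)$ belongs to $B^\infty([-1,1]^n)$ and has norm $1$.

For the cube, $\Omega^\circ$ is the unit ball of $\ell^1$. Consider

$$Z=\{y:\ y_j=0\text{ for some }j\}\ \cup\ \{y:\ |y_j|\ge r\text{ for all }j\}.$$

This set is $r$-dense, since a point outside the second part is moved into the first by changing one coordinate by less than $r$.

On the first part $[f]=0$. On the second part $|D^\alpha f|\le\kappa^{n-m}$ for $|\alpha|<m$, because fewer than $m$ factors are differentiated and all derivatives of $\varphi$ are bounded by $1$. By the multinomial formula, $[f]\le\kappa^{n-m}$ there. Thinning $Z$ gives $X$. □

**Corollary 1.** *Let $X$ be $\rho$-dense with $\rho<\rho_m$. There are constants $0<C_1'\le C_2'$, depending only on $m$, $\rho$, and $\Omega$, such that*

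$$C_1'\|f\|^2\le\sum_iw_i\sum_{|\alpha|<m}|D^\alpha f(x_i)|^2\le C_2'\|f\|^2\qquad\text{for all }f\in B^2(\Omega). \tag{13}$$

*Consequently, $f$ is recovered from these data by the frame iteration* [6], *whose error decreases by the factor $(C_2'-C_1')/(C_2'+C_1')$ in each step.*

This follows from (10), since all norms on the data at one point are equivalent. The derivatives can also be exchanged for the same number of function values.

**Corollary 2.** *Let $X$ be $\rho$-dense with $\rho<\rho_m$, and let $0<s\le s_0(m,\rho,\Omega)$. Then (13) holds with $f(x_i+s\alpha)$ in place of $D^\alpha f(x_i)$, with constants that also depend on $s$.*

*Proof.* The upper bound follows from (10), applied to translates of $f$. Let $\Delta_s^\alpha$ be the forward difference quotient with step $s$. Its symbol tends to $(i\xi)^\alpha$ uniformly on $\Omega$ as $s\to0$. The upper bound in (10), applied to $D^\alpha f-\Delta_s^\alpha f$, shows that for small $s$ the lower bound in (13) holds for $\Delta^\alpha_sf(x_i)$ with the constant $C_1'/4$. Each $\Delta_s^\alpha f(x_i)$ is a fixed linear combination of the values $f(x_i+s\beta)$, $\beta\le\alpha$. □

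## 3. AN EXPLICIT RECONSTRUCTION ALGORITHM

The bounds in (10) are far apart, so the rate guaranteed for the frame iteration is slow. If $m$ is large compared with $n$, there is a much better method. It uses Taylor polynomials with modified coefficients.

For $0<\rho<m$ define $b_0,\dots,b_{m-1}$ by

$$p(t)=\sum_{k<m}\epsilon_ki^kJ_k(\rho)\,T_k(t/\rho)=\sum_{j<m}b_j\frac{(it)^j}{j!}. \tag{14}$$

These numbers depend only on $m$ and $\rho$. For a $\rho$-dense set $X$ put

$$Q_if(x)=\sum_{|\alpha|<m}b_{|\alpha|}\,D^\alpha f(x_i)\frac{(x-x_i)^\alpha}{\alpha!},\qquad Af=P\Big(\sum_i\psi_i\,Q_if\Big). \tag{15}$$

With $c=c(\rho/m)$ from (3), let

$$\gamma=2\Big(1+\frac6c\Big)^{2n+1}e^{-cm/2}. \tag{16}$$

**Theorem 2.** (a) *Reconstruction: Let $X$ be $\rho$-dense with $\rho<m$, and assume that $\gamma<1$. Then every $f\in B^2(\Omega)$ is obtained from the data $D^\alpha f(x_i)$, $|\alpha|<m$, by the iteration*

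$$\phi_0=Af,\qquad\phi_{l+1}=\phi_l-A\phi_l,\qquad f=\sum_{l=0}^\infty\phi_l .$$

(b) *Rate of convergence: The partial sums $f_l=\phi_0+\dots+\phi_l$ satisfy*

$$\|f-f_l\|\le\gamma^{l+1}\|f\|.$$

*For $0<\varepsilon<1$ one has $\gamma\le1/2$ whenever*

$$\rho\le(1-\varepsilon)m\qquad\text{and}\qquad m\ge18(n+1)\,\varepsilon^{-3/2}\ln(8/\varepsilon). \tag{17}$$

*Proof.* 1. Set $r(t)=1-e^{-it}p(t)$ and let $G$ be as in Lemma 4. With $u=x-x_i$, Fourier inversion gives

$$Q_if(x)=(2\pi)^{-n}\int_\Omega p(\xi\cdot u)\widehat f(\xi)e^{ix_i\cdot\xi}d\xi .$$

Thus $f(x)-Q_if(x)=G(x,x-x_i)$. Since $\psi_i(x)>0$ implies $x-x_i\in\rho\Omega^\circ$, and since $Pf=f$,

$$\|f-Af\|\le\Big\|\sum_i\psi_i\,(f-Q_if)\Big\|\le\Big\|\sup_{u\in\rho\Omega^\circ}|G(\cdot,u)|\Big\|. \tag{18}$$

2. We estimate $r$ near $[-\rho,\rho]$. Let $\cosh\tau=m/\rho$, so that $c=\tau-\tanh\tau$. Put

$$a=c/4,\qquad\eta=\rho(\cosh a-1).$$

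Because $a<\tau$ and $a^2/2\le\cosh a-1\le a\sinh a$, we have

$$\eta\le ma,\qquad1+\frac\rho\eta\le1+\frac{32}{c^2}\le\Big(1+\frac6c\Big)^2. \tag{19}$$

Let $t=\rho\cos\theta\in C$ be within distance $\eta$ of $[-\rho,\rho]$. Then

$$2\rho\cosh(\operatorname{Im}\theta)=|t-\rho|+|t+\rho|\le2\rho+2\eta=2\rho\cosh a .$$

Hence $|T_k(t/\rho)|=|\cos k\theta|\le e^{ka}$.

Moving the path of integration in (1) by $-i\tau$ shows that $|J_k(\rho)|\le e^{\rho\sinh\tau-k\tau}$. Now $\rho\sinh\tau=m\tanh\tau$ and $\tau-a\ge3c/4$. From (2) and (14) we therefore obtain

$$|e^{it}-p(t)|\le2e^{m\tanh\tau}\sum_{k\ge m}e^{-k(\tau-a)}\le\frac{2e^{-cm+ma}}{1-e^{-3c/4}}\le2\Big(1+\frac4{3c}\Big)e^{-cm+ma}.$$

As $|e^{-it}|\le e^\eta\le e^{ma}$, it follows that

$$|r(t)|\le2\Big(1+\frac6c\Big)e^{-cm/2}. \tag{20}$$

3. If $\xi\in\Omega$ and $w\in\rho\Omega^\circ+\eta U$, then $\xi\cdot w$ is within distance $\eta$ of $[-\rho,\rho]$. Lemma 4 and (18)–(20) now yield

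$$\|f-Af\|\le\gamma\|f\|\qquad\text{for all }f\in B^2(\Omega).$$

Since $\phi_l=(\mathrm{Id}-A)^lAf$, we have $f-f_l=(\mathrm{Id}-A)^{l+1}f$. This proves (a) and the error estimate.

4. Under (17) we have $c\ge\varepsilon^{3/2}/3$, so $1+6/c\le19\varepsilon^{-3/2}\le(8/\varepsilon)^{3/2}$. Consequently,

$$2\gamma\le(8/\varepsilon)^{3(n+1)}\exp(-m\varepsilon^{3/2}/6)\le1.\qquad\square$$

*Discussion.* 1. With $b_j=1$ and $n=1$, (15) is the operator of [9, Theorem 4]. Its multivariate form underlies the estimates in [2]. The Taylor polynomial approximates $e^{it}$ only for $|t|$ up to about $m/e$, which accounts for the constant $1/e$ there. That the Chebyshev expansion reaches $|t|\approx m$ is familiar from spectral methods [8].

2. Once the $m$ numbers $b_j$ are known, a step of the iteration costs the same as a step with Taylor polynomials. The rate $\gamma$ does not depend on the shape of $\Omega$ or on clusters in $X$.

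## 4. THE CRITICAL RADIUS

For $f\in B^\infty(\Omega)$ let $Z_m(f)=\{x\in R^n:[f](x)=0\}$ be the set of real zeros of order at least $m$. Define

$$R_m(\Omega)=\inf\{\rho:\ Z_m(f)\text{ is }\rho\text{-dense for some }f\in B^\infty(\Omega),\ f\ne0\}.$$

For $\rho<R_m(\Omega)$ the data on any $\rho$-dense set determine $f$.

For $\rho>R_m(\Omega)$ uniqueness fails even for separated sets and square-integrable functions. Indeed, let $f\ne0$ and let $Z_m(f)$ be $r$-dense with $r<\rho$. Choose $\lambda\in(r/\rho,1)$ and a nonzero $h\in B^2((1-\lambda)\Omega)$. Then $f(\lambda x)h(x)$ is a nonzero element of $B^2(\Omega)$. It vanishes to order $m$ on an $(r/\lambda)$-dense set, which can be thinned.

**Theorem 3.** (a) *For all $m$, $n$, and $\Omega$,*

$$m<\rho_m\le R_m(\Omega)\le\pi m/2 .$$

*For $n=1$ the last inequality is an equality.*

(b) *For the Euclidean ball and every integer $d$ with $1\le d\le n$,*

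$$R_m(\mathbb B_n)\le\Big(m+\frac d2\Big)(2d)^{3/d}. \tag{21}$$

*If $n\ge2$ and $m$ is divisible by $3$, then also $R_m(\mathbb B_n)\le4\pi m/9$.*

(c) *For every $\varepsilon>0$ there is $N(\varepsilon)$ such that*

$$m<R_m(\Omega)<(1+\varepsilon)m$$

*for all $m,n\ge N(\varepsilon)$ and all symmetric convex bodies $\Omega\subset R^n$.*

We first bound $R_m(\Omega)$ in terms of the volume product. Step 1 below is Rogers' argument [16]. Step 2 is an elementary periodic form of the necessary density conditions in [13, 10]. A related use of packings for interpolation occurs in [14, §5].

**Lemma 5.** *With $\theta_n=3n\ln n+4$,*

$$R_m(\Omega)^n\,|\Omega|\,|\Omega^\circ|\le(2\pi)^n\,\theta_n\binom{m+n-1}{n}. \tag{22}$$

*Proof.* 1. For any $\rho>0$ we construct a $\rho$-dense set $X=F+L\mathbb Z^n$ with

$$\#F\le\frac{\theta_nL^n}{\rho^n|\Omega^\circ|}. \tag{23}$$

Let $V=(1+1/n)^{-1}\rho\Omega^\circ$ and $a=n\ln n+1$. Choose an integer $N$ so large that $L=(N|V|/a)^{1/n}$ exceeds the diameter of $V$. We work on the torus $R^n/L\mathbb Z^n$.

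A given point is missed by $N$ independent, uniformly distributed translates of $V$ with probability $(1-a/N)^N\le e^{-a}$. Hence there is a set $Y$ of at most $N$ points such that the complement of $Y+V$ has volume at most $e^{-a}L^n$.

Choose a maximal set $Y'$ such that the bodies $y+V/n$, $y\in Y'$, are pairwise disjoint and lie in this complement. Then

$$\#Y'\le n^ne^{-a}\frac{L^n}{|V|}=\frac{L^n}{e|V|}.$$

By maximality, every translate $x+V/n$ meets $Y+V$ or $Y'+V/n$. Thus, for $F=Y\cup Y'$, the set $F+(1+1/n)V=F+\rho\Omega^\circ$ covers the torus. Since $|V|\ge\rho^n|\Omega^\circ|/e$ and $ea+1\le\theta_n$, we obtain (23).

2. Let $\nu=\binom{m+n-1}n$ be the number of multi-indices with $|\alpha|<m$. Assume that $\rho^n|\Omega||\Omega^\circ|>(2\pi)^n\theta_n\nu$.

On average over $\zeta$, the shifted lattice $\zeta+(2\pi/L)\mathbb Z^n$ has $|\Omega|L^n/(2\pi)^n$ points in $\Omega$. By (23) this number exceeds $\nu\,\#F$. Fix $\zeta$ for which the set $\Lambda$ of these points has more than $\nu\,\#F$ elements.

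There is then a nonzero sum $f(x)=\sum_{\xi\in\Lambda}a_\xi e^{i\xi\cdot x}$ that satisfies the $\nu\,\#F$ linear conditions

$$D^\alpha f(x)=0,\qquad x\in F,\ |\alpha|<m.$$

Since $f(x+Lk)=e^{iL\zeta\cdot k}f(x)$ for $k\in\mathbb Z^n$, we have $X\subseteq Z_m(f)$. Hence $R_m(\Omega)\le\rho$. □

*Proof of Theorem 3.* 1. The number $R_m$ is invariant under invertible linear maps of $\Omega$. It has two further properties:

$$R_m(\Omega_2)\le\lambda R_m(\Omega_1)\qquad\text{if }\Omega_1\subseteq\Omega_2\subseteq\lambda\Omega_1, \tag{24}$$

$$R_m(\Omega)\le R_m(\Omega\cap E)\qquad\text{for every subspace }E\ne\{0\}. \tag{25}$$

In (25) the section is regarded as a body in $E$.

Property (24) follows from $B^\infty(\Omega_1)\subseteq B^\infty(\Omega_2)$ and $\Omega_1^\circ\subseteq\lambda\Omega_2^\circ$.

For (25), let $\Pi$ be the orthogonal projection onto $E$. By the Hahn–Banach theorem, the polar of $\Omega\cap E$ in $E$ is $\Pi\Omega^\circ$. Suppose that $f\in B^\infty(\Omega\cap E)$ and that $Z_m(f)$ is $\rho$-dense in $E$. Then $f\circ\Pi\in B^\infty(\Omega)$. For each $x\in R^n$ there is $u\in\Omega^\circ$ with $\Pi(x-\rho u)\in Z_m(f)$, and so $x-\rho u\in Z_m(f\circ\Pi)$. This proves (25).

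2. The lower bounds in (a) follow from Lemma 2 and Theorem 1(a). The function $\sin^m(t/m)$ gives $R_m([-1,1])\le\pi m/2$, and (25) extends this bound to all $\Omega$.

For the equality on the line, let $\mathbf n(t)$ count the zeros of a nonzero $g\in\mathcal E$ in $|z|\le t$. Jensen's formula gives

$$\int_1^T\frac{\mathbf n(t)}t\,dt\le\frac{2T}\pi+O(\ln T).$$

If $Z_m(g)$ is $\rho$-dense, then $\mathbf n(t)\ge m(t/\rho-1)$. Hence $\rho\ge\pi m/2$.

3. The duplication formula and the logarithmic convexity of $\Gamma$ yield

$$1\le\frac{(2\pi)^d}{d!\,|\mathbb B_d|^2}=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)}\le\sqrt{\frac{\pi(d+1)}2}\le2\sqrt d . \tag{26}$$

By the inequality of the arithmetic and geometric means,

$$d!\binom{m+d-1}d=m(m+1)\cdots(m+d-1)\le\Big(m+\frac d2\Big)^d. \tag{27}$$

Since $\theta_d\le4d^2$, Lemma 5 gives

$$R_m(\mathbb B_d)^d\le2\sqrt d\,\theta_d\Big(m+\frac d2\Big)^d\le(2d)^3\Big(m+\frac d2\Big)^d .$$

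Together with (25) this proves (21).

4. Let $a_1,a_2,a_3\in R^2$ have length $1/2$ and sum $0$. The function

$$f(x)=\prod_{j=1}^3\sin(a_j\cdot x)=-\frac14\sum_{j=1}^3\sin(2a_j\cdot x)$$

belongs to $B^\infty(\mathbb B_2)$. Its zero lines cut the plane into equilateral triangles of height $2\pi$, and three lines pass through each vertex. So $Z_3(f)$ is $(4\pi/3)$-dense.

For $m=3l$ the function $f(x/l)^l$ belongs to $B^\infty(\mathbb B_2)$ and vanishes to order $m$ on a $(4\pi m/9)$-dense set. By (25), part (b) is proved.

5. Choose $\lambda>1$ with $\lambda^3<1+\varepsilon$, and then $d$ with $(2d)^{3/d}\le\lambda$. Dvoretzky's theorem [7] provides $n_0=n_0(d,\lambda)$ with the following property. For every symmetric convex body $\Omega\subset R^n$, $n\ge n_0$, there are a $d$-dimensional subspace $E$ and a centered ellipsoid $\Omega_1\subset E$ such that $\Omega_1\subseteq\Omega\cap E\subseteq\lambda\Omega_1$.

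If also $m+d/2\le\lambda m$, then (25), (24), and (21) give

$$R_m(\Omega)\le R_m(\Omega\cap E)\le\lambda R_m(\mathbb B_d)\le\lambda^3m<(1+\varepsilon)m.\qquad\square$$

*Remarks.* 1. Taking $d$ close to $\sqrt{m\ln m}$ in (21), we find

$$R_m(\mathbb B_n)=m+O(\sqrt{m\ln m})\qquad\text{uniformly for } n\ge\sqrt{m\ln m}.$$

2. Derivatives bring the covering condition close to Landau's necessary rate [13], which for the ball is $|\mathbb B_n|/(2\pi)^n$ data per unit volume.

Without derivatives, a $(\pi/2)$-dense set has at least $(2/\pi)^n/|\mathbb B_n|$ points per unit volume. By (26) this is at least $(2/\pi)^n\,n!$ times Landau's rate.

Now let $m\ge n^2$, and let $X$ be any $m$-dense set with $\Theta/(m^n|\mathbb B_n|)$ points per unit volume. Theorem 1 applies to $X$. By (26) and (27), the number of data per unit volume is at most $4\sqrt n\,\Theta$ times Landau's rate. For the coverings (23) this factor is $O(n^{3/2}\ln n)$. By Corollary 2 the same holds for function values taken in small bunches.

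3. The lower bound $m\le R_m(\Omega)$ implies the Blaschke–Santaló inequality for symmetric bodies with its exact constant. Put $s(\Omega)=|\Omega||\Omega^\circ|/|\mathbb B_n|^2$. Letting $m\to\infty$ in (22) and using (26), we get $s(\Omega)\le(2n)^3$.

If $\|\cdot\|_\Omega$ is the norm with unit ball $\Omega$, then

$$\frac{|\Omega|}{|\mathbb B_n|}=(2\pi)^{-n/2}\int e^{-\|x\|_\Omega^2/2}dx .$$

Since polarity commutes with $\ell^2$-sums, $s$ is multiplicative under such sums. Thus $s(\Omega)^l\le(2nl)^3$ for all $l$, and $s(\Omega)\le1$. A different proof by means of band-limited functions is due to Bianchi and Kelly [5].

4. For given $m,n\ge2$ the exact value of $R_m(\Omega)$ remains open here. In particular, we do not know whether $R_m(\mathbb B_2)/m\to4\pi/9$, or whether $R_2(\Omega)<\pi$ for some $\Omega$.
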